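# Trajectory Balance on Stale Data: Which Losses Can Tune a Misspecified Model Asynchronously

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory balance and its $f$-divergence generalisations are applied to stale samples without importance weights, because their global minimiser does not depend on the sampler. That argument needs a model that represents the target exactly. In this work, we determine which losses remain reliable when the model is only approximately correct. The answer depends on $\psi(M)$, the least total loss on two samples whose log probability errors differ by $M$. With batch-wise normalisation, retraining on stale samples is robust if and only if $\psi(M)\gtrsim e^{2M}$. With a learned normaliser, and under a mild growth condition, the threshold is $e^{M}$. Trajectory balance, VarGrad and every $\alpha$-divergence loss fail: in a log-linear model with arbitrarily small approximation error, they can oscillate forever at nearly maximal distance from the target. We then study losses that grow exponentially in both tails, at rates $\kappa$ and $\lambda$. Stale retraining with these converges in every log-linear model exactly when $1/\kappa+1/\lambda\le1$. Under strict inequality the rate is linear and independent of the instance, and arbitrary model classes satisfy an oracle inequality with no coverage assumption. For $\kappa,\lambda\ge4$, gradient descent on delayed samples converges with a step size independent of the delay.

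## 1 Introduction

GFlowNets and large language models (LLMs) are often tuned on samples from older copies of themselves, taken from a replay buffer or an asynchronous worker. Regression losses on log probabilities suit this setting because they need no importance weights. Fawkes and Hartford (2026) associate such a loss with each $f$-divergence. On-policy its gradient is that of the divergence, and off-policy it is still minimised by the target.

The off-policy guarantee applies only when the model class contains the target. In that case all divergences have the same minimiser. The choice between mode covering and mode seeking changes the solution only when the class is *misspecified*. But then the minimiser depends on the sampler, and the sampler is itself an earlier minimiser. To our knowledge, it was not known which losses keep this loop under control.

We answer this question at the level of expected losses. Our contributions are as follows:

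- We characterise the losses for which small approximation error guarantees small sampling error under stale training (Theorem 4.2). Among the losses $\cosh(\kappa\Delta)-1$, the threshold is $\kappa=2$ with a learned normaliser and $\kappa=4$ with batch-wise normalisation, at every batch size.
- We show that the standard losses can fail permanently even when each round is a convex problem (Theorem 4.4).
- We give a two-sided loss family that contracts a Rényi divergence to the target, for any model class and any replay buffer of bounded age (Theorem 5.2).
- For log-linear models with any amount of misspecification, we find exactly which members of this family reach their on-policy solution from stale data (Theorem 5.3). We also prove convergence of delayed gradient descent (Theorem 5.4).

## 2 Related work

**GFlowNet losses.** Trajectory balance (Malkin et al., 2022) and VarGrad (Richter et al., 2020) penalise the squared log ratio. Hu et al. (2025) relate general regression losses to $f$-divergences and propose the loss $\cosh\Delta-1$, up to scale. Fawkes and Hartford (2026) develop this correspondence and introduce the batch-wise DevGrad loss. Hu et al. (2026) prove convergence up to an approximation error for fixed or controlled sampling, and their bounds on sampling error assume a bounded coverage ratio. Brunswic (2026) proves global convergence for unconstrained flows on finite graphs. In our setting the learner produces its own sampler, so coverage has to be proved.

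**Misspecification and retraining.** Amortila et al. (2024) show that least squares amplifies uniform approximation error under one covariate shift, and remove the amplification when the density ratio is bounded. Repeated risk minimisation converges when the data distribution depends weakly on the model (Perdomo et al., 2020), which we do not assume. For exponential families, refitting with the squared loss is the fixed point iteration of Salimans and Knowles (2013). Le Fay et al. (2025) note that it can be unstable, damp it, and obtain rates under relative convexity assumptions. He et al. (2026) analyse asynchronous LLM training with corrected importance ratios.

**Techniques.** Our use of Hölder's inequality resembles the weak triangle inequality for Rényi divergences (Mironov, 2017). The proof of Theorem 5.4 uses the multiplier method of Zames and Falb (1968), which Lessard et al. (2016) applied to optimisation algorithms.

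## 3 Motivation in Asynchronous Tuning

**Losses.** Let $\mathcal Y$ be a finite set of completions or trajectories. All distributions have full support. The target $p_\star$ is known up to normalisation, for example $p_\star\propto\pi_{\rm ref}\,e^{r/\beta}$. Write $\Delta_p=\log p-\log p_\star$.

A *loss* is a convex $C^2$ function $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=\ell'(0)=0$ and $\ell''(0)=1$. It corresponds to an $f$-divergence through $\ell'(x)=f'(e^x)-f'(1)$. For a sampler $\mu$ and a batch size $B\ge2$, define

$$
\mathcal L_B(p\mid\mu)=\mathbb E_{y_1,\dots,y_B\overset{\rm iid}\sim\mu}\Big[\min_C\frac1B\sum_{i}\ell\big(\Delta_p(y_i)+C\big)\Big],
\qquad
\mathcal L_\infty(p\mid\mu)=\min_C\,\mathbb E_\mu\,\ell(\Delta_p+C).
$$

The first is the expected DevGrad loss. The second is $f$-trajectory balance with $\log Z$ learned. Neither requires the partition function.

**Definition 3.1.** A *stale run* with staleness $\tau\ge1$ is a sequence $p_0,p_1,\dots$ with samplers $\mu_1,\mu_2,\dots$, where $\mu_k$ is a mixture of the $p_j$ with $\max(0,k-\tau)\le j<k$. It is *exact* over a class $\Pi$ if each $p_k$, $k\ge1$, minimises $\mathcal L_B(\cdot\mid\mu_k)$ over $\Pi$. The class is *$\varepsilon$-accurate* if some $p\in\Pi$ has $\|\Delta_p\|_\infty\le\varepsilon$.

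The case $\tau=1$ is a learner that trains to convergence between refreshes of the sampler. Larger $\tau$ allows delays and replay.

**The effect of misspecification.** If $p_\star\in\Pi$, an exact run reaches $p_\star$ in one round. Otherwise staleness can be harmful even with small gradient steps.

**Example 3.2.** Take $\mathcal Y=\{-1,0,1\}$, $p_\theta(y)\propto e^{\theta y}$, $p_\star(y)\propto e^{-6y^2}$ and $\ell(x)=x^2/2$. The reverse KL equals $\mathrm{KL}(p_\theta\|\mathrm{unif})+6\,\mathbb E_{p_\theta}y^2$ plus a constant, so $\theta=0$ is its unique minimiser. Gradient descent on $\mathcal L_\infty$ with step $\gamma$ and sampler $p_{\theta_{t-\tau}}$ linearises there to

$$\theta_{t+1}=\theta_t-\tfrac{2\gamma}3(\theta_t+2\theta_{t-\tau}).$$

Put $z=e^{\zeta/\tau}$ in the characteristic polynomial $z^\tau(z-1+\tfrac{2\gamma}3)+\tfrac{4\gamma}3$. As $\tau\to\infty$ it converges locally uniformly to $\frac{2\gamma}{3}(e^\zeta+2)$, which vanishes at $\zeta=\log2+i\pi$. By Hurwitz's theorem, for every $\gamma>0$ the minimiser is unstable once the delay is large enough.

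## 4 Characterising the Losses That Tolerate Stale Data

We ask only that a nearly correct class eventually gives a nearly correct sampler.

**Definition 4.1.** A loss is *robust* at batch size $B\in\{2,3,\dots,\infty\}$ if for every $\delta>0$ there is an $\varepsilon>0$ with the following property. For every finite $\mathcal Y$, every target and every $\varepsilon$-accurate class, all exact stale runs satisfy $\limsup_k\mathrm{TV}(p_k,p_\star)\le\delta$.

Robustness is decided by the loss on a pair of samples,

$$\psi(M)=\min_C\,\{\ell(C+M)+\ell(C)\}.$$

**Theorem 4.2.** *Let $\nu=2$ if $B$ is finite. If $B=\infty$, let $\nu=1$ and assume that $\ell(x+1)\le K\ell(x)$ for some $K$ and all $x\ge1$. Then $\ell$ is robust at batch size $B$ if and only if*

$$\boxed{\ \liminf_{M\to\infty}\,e^{-\nu M}\psi(M)>0.\ }\tag{1}$$

*More precisely:*

1. *If (1) holds, there are $\eta_0,C_\ell>0$ depending only on $\ell$ and $\nu$ such that every stale run with $\mathcal L_B(p_k\mid\mu_k)\le\eta\le\eta_0$ for all $k\ge1$ satisfies*
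$$\mathrm{TV}(p_k,p_\star)^2\le C_\ell\big(\eta+(3/4)^{k/\tau}w_0\big),\qquad k\ge1.$$
*Here $w_0<\infty$ depends only on $\ell,\nu,p_0,p_\star$. In particular, exact runs over an $\varepsilon$-accurate class have $\limsup_k\mathrm{TV}(p_k,p_\star)=O(\varepsilon)$.*

2. *If (1) fails, then for all $\varepsilon,\delta\in(0,1)$ there are a target, a finite class $\Pi$ and $p_0\in\Pi$ with $\|\Delta_{p_0}\|_\infty\le\varepsilon$ such that the exact run from $p_0$ with $\tau=1$ is unique and periodic, and $\mathrm{TV}(p_k,p_{k+1})\ge1-\delta$ infinitely often.*

Part 1 assumes nothing about the parametrisation or the optimiser. The initial coverage affects only the transient.

To see where the threshold comes from, consider a region of target mass $e^{-s}$ that the sampler underweights by a factor $e^{-t}$. It is sampled with probability $e^{-s-t}$, yet it takes over if the next model overweights it by $e^{s}$. With a learned normaliser these two errors cost $\ell(-t)+\ell(s)$, which must therefore be of order at least $e^{s+t}$. A batch-wise normaliser can recentre in the rare batch that meets the region. This lowers the cost to order $\psi(t)+\psi(s)$ and doubles the exponent required.

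**Example 4.3.** Every $\alpha$-divergence loss has a tail of at most quadratic growth, so $\psi(M)\le\min\{\ell(M),\ell(-M)\}=O(M^2)$. Hence the reverse KL, forward KL, Hellinger, Pearson and Neyman losses are not robust at any batch size. The same holds for the Jensen–Shannon loss and for tempered versions of all of these. The loss $\cosh x-1$ has $\psi(M)\asymp e^{M/2}$ and also fails.

### 4.1 Failure in Log-Linear Models

A *log-linear model* is a family $p_\theta(y)\propto p_{\rm ref}(y)e^{\langle\theta,\chi(y)\rangle}$ with $\theta\in\mathbb R^n$. We take it to be minimal, meaning that $\langle\theta,\chi\rangle$ is constant only for $\theta=0$. Here $\mathcal L_B$ is convex in $\theta$. For all the losses in Example 4.3, failure still occurs, and it affects every iterate.

**Theorem 4.4.** *Suppose $\ell(x)=O(e^{\kappa x}+e^{-\lambda x})$ for some $\kappa,\lambda>0$ with $1/\kappa+1/\lambda>1$. For each $\delta>0$ there is an $n\geq 3$ such that, for every $\varepsilon\in(0,1]$, there are a target, an $\varepsilon$-accurate log-linear model with $n$ parameters, and disjoint closed balls $(U_k)_{k\in\mathbb Z_n}$ with these properties:*

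1. *For every $B$ and every $\theta\in U_k$, the loss $\mathcal L_B(\cdot\mid p_\theta)$ attains its minimum. Every parameter with at most twice the minimum loss lies in $U_{k+1}$.*
2. *$\mathrm{TV}(p_\theta,p_\star)\ge1-\delta$ for all $\theta\in\bigcup_kU_k$.*

## 5 A Two-Sided Loss Family

Condition (1) requires both tails to be steep, so a robust loss must be strongly mode covering and strongly mode seeking at once.

**Definition 5.1.** For $\kappa,\lambda>0$, the *two-sided loss* and its *contraction factor* are

$$\ell_{\kappa,\lambda}(x)=\frac1{\kappa\lambda}\Big(\frac{\lambda e^{\kappa x}+\kappa e^{-\lambda x}}{\kappa+\lambda}-1\Big),\qquad\rho=\frac1\kappa+\frac1\lambda.$$

The $\alpha$-divergence losses form the boundary of this family. The limit $\lambda\to0$ gives $\alpha=1+\kappa$, the limit $\kappa\to0$ gives $\alpha=1-\lambda$, and the origin is trajectory balance.

The optimal normaliser satisfies $e^{(\kappa+\lambda)C}=\mathbb E_\mu e^{-\lambda\Delta_p}/\mathbb E_\mu e^{\kappa\Delta_p}$. Substituting it gives

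$$\mathcal L_\infty=\frac{e^{\mathcal J/\rho}-1}{\kappa\lambda},\qquad \mathcal J(p\mid\mu)=\frac1\kappa\log\mathbb E_\mu e^{\kappa\Delta_p}+\frac1\lambda\log\mathbb E_\mu e^{-\lambda\Delta_p}.\tag{2}$$

Applying this to two points shows that $\psi(M)\asymp e^{M/\rho}$. So $\ell_{\kappa,\lambda}$ is robust with a learned normaliser exactly when $\rho\le1$, and with batch-wise normalisation exactly when $\rho\le\frac12$.

For the rest of this section $B=\infty$, so that exact runs minimise $\mathcal J$.

### 5.1 Arbitrary Model Classes

For these losses we can drop the assumption of uniform accuracy. Let $D_\alpha$ be the Rényi divergence of order $\alpha$. For $s,t>0$ write $\|g\|_s=(\mathbb E_{p_\star}|g|^s)^{1/s}$ and

$$\mathcal R_{s,t}(p)=\log\big(\|p/p_\star\|_s\,\|p_\star/p\|_t\big)=\big(1-\tfrac1s\big)D_s(p\|p_\star)+D_{1+t}(p_\star\|p).$$

**Theorem 5.2.** *Let $\rho<1$, and put $s=\kappa(1-1/\lambda)>1$, $t=\lambda-1$ and $q=s/(s-1)$.*

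1. *For all $p$ and $\mu$,*
$$\boxed{\,D_\lambda(p_\star\|p)\le\rho\,D_\lambda(p_\star\|\mu)+\mathcal J(p\mid\mu).\,}$$

2. *Let $p^\circ$ be any distribution and $\xi\ge0$. Every stale run with $\mathcal J(p_k\mid\mu_k)\le\mathcal J(p^\circ\mid\mu_k)+\xi$ for all $k\geq1$ satisfies*
$$\mathcal R_{s,t}(p_k)\le\rho^{k/\tau}\,\mathcal R_{s,t}(p_0)+\frac{\mathcal R_{\kappa q,\lambda q}(p^\circ)+\xi}{1-\rho}.$$

For instance, with $\kappa=\lambda=4$, every exact run over any class $\Pi$ satisfies

$$\mathcal R_{3,3}(p_k)\le2^{-k/\tau}\mathcal R_{3,3}(p_0)+2\inf_{p\in\Pi}\mathcal R_{6,6}(p).$$

### 5.2 Exact Convergence in Log-Linear Models

For $\lambda>1$ define

$$\mathcal D(\theta)=\mathcal R_{1+\kappa,\lambda-1}(p_\theta)=\tfrac{\kappa}{1+\kappa}D_{1+\kappa}(p_\theta\|p_\star)+D_\lambda(p_\star\|p_\theta).$$

The on-policy gradient of $\mathcal J$ is $\nabla\mathcal D$, and $\mathcal D$ has a unique minimiser $\theta_\star$ (Appendix A.6). We now show that stale training finds this same point, however poor the model is.

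**Theorem 5.3.** *Consider exact stale runs in which each sampler is a single earlier iterate, $\mu_k=p_{\theta_{j(k)}}$. These converge for every log-linear model, target and initialisation if and only if $\rho\le1$, and the limit is then $\theta_\star$. If $\rho<1$, the average $\hat\theta_k=(\kappa\theta_k+\theta_{j(k)})/(\kappa+1)$ satisfies*

$$\mathcal D(\hat\theta_k)-\mathcal D(\theta_\star)\le\rho^{k/\tau}\big(\mathcal D(\theta_0)-\mathcal D(\theta_\star)\big).$$

The rate does not depend on the dimension, the features or the target. With steeper tails, one gradient step per round is enough.

**Theorem 5.4.** *Let $\kappa,\lambda\ge4$, $\|\chi(y)\|_2\le1$ for all $y$, and $0<\gamma\le1/(128(\kappa+\lambda))$. For any delay $\tau\geq1$, set $\theta_t=\theta_0$ for $t<0$ and*

$$\theta_{t+1}=\theta_t-\gamma\,\nabla_\theta\mathcal J(p_\theta\mid p_{\theta_{t-\tau}})\big|_{\theta=\theta_t},\qquad t\ge0.$$

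*Then $\theta_t\to\theta_\star$, and $\hat\theta_t=(\kappa\theta_t+\theta_{t-\tau})/(\kappa+1)$ satisfies*

$$\sum_{t=0}^\infty\big(\mathcal D(\hat\theta_t)-\mathcal D(\theta_\star)\big)\le\frac{\|\theta_0-\theta_\star\|_2^2}{\gamma}+65\,\tau\big(\mathcal D(\theta_0)-\mathcal D(\theta_\star)\big).$$

In contrast to Example 3.2, the delay contributes only an additive start-up cost.

## 6 Application to Generative Flow Networks and LLMs

For a GFlowNet with reward $R$ and a fixed backward policy $\pi_B$, take $\mathcal Y$ to be the set of complete trajectories. The target is $p_\star(y)\propto R(x_y)\pi_B(y\mid x_y)$, where $x_y$ is the terminal state of $y$. By data processing, the bounds of Theorems 4.2 and 5.2 pass to the terminal distribution. Our counterexamples are GFlowNets on trees of depth one, so they involve no choice of backward policy.

For an LLM with finitely many prompts, average $\mathcal J$, $\mathcal R$ and $\mathcal D$ over the prompts. The inequalities (9) and (10) behind Theorem 5.2 survive this averaging, so that theorem holds when each sampler is a single earlier model. Theorems 5.3 and 5.4 also hold for sequence-level log-linear models, because averaging preserves the convexity and smoothness that their proofs use.

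## 7 Conclusion

We have characterised the regression losses that can train an approximately correct model on its own stale samples. Having the target as global minimiser is not enough: the loss must grow exponentially in both directions, at sharp rates. Two-sided losses meet this requirement and, in log-linear models, recover their on-policy solution.

Our results concern expected losses. Steep losses can have high gradient variance, and we claim no sample complexity bound or empirical gain. The negative results are worst case, and they do not apply when importance weights or a covering exploration policy are used. We do not treat learned backward policies, and we do not claim that the constant $4$ in Theorem 5.4 is optimal.

## Appendix A. Proofs and Derivations

### A.1 Preliminaries

Convexity and $\ell''(0)=1$ give $\ell(x)\ge c_0\min(x^2,1)$ for some $c_0>0$. The function $\psi$ is even and convex, with $\psi(0)=0$, and

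$$\psi(x)\ge\min\{\ell(x/2),\ell(-x/2)\}\ge\tfrac{c_0}4\min(x^2,1).\tag{3}$$

For every $B$,

$$\tfrac12\,\mathbb E_{y,y'\overset{\rm iid}\sim\mu}\,\psi\big(\Delta_p(y)-\Delta_p(y')\big)\le\mathcal L_B(p\mid\mu)\le\mathcal L_\infty(p\mid\mu).\tag{4}$$

The upper bound uses one constant $C$ for all batches. For the lower bound with finite $B$, write the batch sum as half the sum over the cyclic pairs $(i,i+1)$, and bound each pair below by $\psi$. The case $B=\infty$ then follows from the upper bound.

### A.2 Proof of Theorem 4.2, Part 1

**Learned normaliser.** By (1) and (3) there is a $c>0$ such that

$$\ell(s)+\ell(-t)\ge\psi(s+t)\ge c\,e^{s+t}\qquad(s\ge1,\ t\ge0).\tag{5}$$

We measure overweighting and underweighting by

$$P(x)=c\,e^x\,\mathbf 1[x>1],\qquad N(z)=\sup_{s\ge1}\big(c\,e^s-e^{z+1}\ell(s)\big)_+.$$

The function $N$ is nonincreasing. By (5) with $t=0$, it vanishes for $z\ge-1$. Together with (5) at $t=-z$, this gives $N(z)\le e^z\ell(z)$ for all $z$. The growth assumption gives, for $s\ge1$,

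$$c\,e^{s+1}-e^{z+1}\ell(s+1)\ge e\big(c\,e^s-e^{z+\log K+1}\ell(s)\big),$$

so $N(z+\log K)\le N(z)/e$.

For all real $x,z$ we therefore have

$$P(x)\le e^{z+1}\ell(x)+N(z),\qquad N(x)\le Ke^z\ell(x)+N(z)/e.$$

The first inequality is the definition of $N$. For the second, if $x\le z+\log K$ then $N(x)\le e^x\ell(x)\le Ke^z\ell(x)$, and otherwise $N(x)\le N(z+\log K)$. Since $\frac14+\frac1e\le\frac58$, the function $W=P/4+N$ satisfies

$$W(x)\le(K+1)\,e^z\ell(x)+\tfrac58W(z).\tag{6}$$

Let $X_0=\Delta_{p_0}$. For $k\ge1$ let $X_k=\Delta_{p_k}+C_k$, where $C_k$ is the optimal constant in round $k$. With $\mathbb E$ taken under $p_\star$, put $w_k=\mathbb EW(X_k)$ and $Z_k=\mathbb Ee^{X_k}$. Then $p_k=p_\star e^{X_k}/Z_k$ and $Z_k\le e+4w_k/c$.

Since $\mathbb E_{\mu_k}\ell(X_k)\le\eta$, some component $p_j$ of $\mu_k$ has $\mathbb E_{p_j}\ell(X_k)\le\eta$. Equivalently,

$$\mathbb E\big[e^{X_j}\ell(X_k)\big]\le\eta Z_j.\tag{7}$$

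Take $\eta_0=c/(32(K+1))$. Then (6) and (7) give $w_k\le e(K+1)\eta+\frac34w_j$. As $j\ge k-\tau$, induction gives

$$w_k\le4e(K+1)\eta+(3/4)^{k/\tau}w_0.\tag{8}$$

It remains to bound the total variation. We have $|e^x-1|\le P(x)/c+2\min(|x|,1)$ and $\|e^{X_k}/Z_k-1\|_1\le2\|e^{X_k}-1\|_1$. Hence

$$\mathrm{TV}(p_k,p_\star)\le4w_k/c+2\big(\mathbb E\min(X_k^2,1)\big)^{1/2}.$$

Choose $z_0$ with $N(-z_0)\ge c$, which is possible by taking $s=1$ in the definition of $N$. Splitting according to whether $X_j\ge-z_0$, and using (7),

$$\mathbb E\min(X_k^2,1)\le e^{z_0}\eta Z_j/c_0+w_j/c.$$

Since $\mathrm{TV}\le1$, it follows that $\mathrm{TV}(p_k,p_\star)^2=O(\eta+w_j+w_k)$. Now (8) gives the claim.

**Finite batches.** By (1) with $\nu=2$ and (3), we have $\psi\ge c'\tilde\ell$ for some $c'>0$, where $\tilde\ell(x)=(\cosh2x-1)/4$. Fixing the best $y'$ in (4) gives

$$\min_C\,\mathbb E_{\mu_k}\tilde\ell(\Delta_{p_k}+C)\le2\eta/c'.$$

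The loss $\tilde\ell$ satisfies the growth assumption, and its pair loss is $(\cosh M-1)/2$. So the previous case applies to it.

Finally, an exact run over an $\varepsilon$-accurate class has loss at most $\max\{\ell(\varepsilon),\ell(-\varepsilon)\}=O(\varepsilon^2)$ in every round. ∎

### A.3 Proof of Theorem 4.2, Part 2

We first construct a cycle among nearly correct models. It will serve as a clock that drives a much larger oscillation.

**Lemma A.1.** *Fix $\ell$ and $B$. For all sufficiently small $h>0$ and all $n\ge3$, there are distributions $(r_j)_{j\in\mathbb Z_n}$ on $\{\pm1\}^{\mathbb Z_n}$ with the following properties relative to the uniform target $\upsilon$. First, $\|\Delta_{r_j}\|_\infty\le2h$. Second, $\Lambda(j\mid k):=\mathcal L_B(r_j\mid r_k)$ satisfies*

$$\Lambda(k+1\mid k)+h^3/32\le\Lambda(j\mid k)\qquad\text{for all }j\ne k+1.$$

*Proof.* For $\sigma\in\{\pm1\}^{\mathbb Z_n}$ let $\zeta_j=\sigma_j\mathbf 1[\sigma_{j-1}=-1]$, and set $r_j=(1+h\zeta_j)\upsilon$. Expectations in this proof are under $\upsilon$. The $\zeta_j$ have a common law, which does not depend on $n$ and has mean $0$ and variance $\frac12$. Moreover,

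$$\mathbb E[\zeta_k\zeta_j^2]=-\tfrac14\,\mathbf 1[j=k+1].$$

Since $1-1/B\ge\frac12$, it suffices to show that, uniformly in $n,j,k$,

$$\Lambda(j\mid k)=\Lambda_0(h)+\big(1-\tfrac1B\big)\tfrac{h^3}2\,\mathbb E[\zeta_k\zeta_j^2]+o(h^3),$$

where $\Lambda_0$ does not depend on $j$ or $k$. We use $\Delta_{r_j}=h\zeta_j+O(h^2)$ and $\ell(x)=x^2/2+o(x^2)$. All optimal constants lie in $[-2h,2h]$.

For $B=\infty$, we minimise $A(C)+h\,\mathbb E[\zeta_k\,\ell(\Delta_{r_j}+C)]$, where $A(C)=\mathbb E\,\ell(\Delta_{r_j}+C)$ does not depend on $j$. On $[-2h,2h]$, both this objective and $A$ equal $h^2/4+C^2/2+o(h^2)$. So both have minimisers $C=o(h)$. At such $C$ they differ by $\frac{h^3}2\mathbb E[\zeta_k\zeta_j^2]+o(h^3)$, as required.

For finite $B$, the batch loss is $\frac{h^2}2V+o(h^2)$, where $V$ is the empirical variance of $\zeta_j$ over the batch $\sigma^1,\dots,\sigma^B$. The batch has density $1+h\sum_i\zeta_k(\sigma^i)+O(h^2)$ with respect to $\upsilon^{\otimes B}$. The constant term of this density contributes an amount independent of $j$ and $k$. For the next term, independence gives

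$$\mathbb E[\zeta_k(\sigma^i)V]=\big(\tfrac1B-\tfrac1{B^2}\big)\mathbb E[\zeta_k\zeta_j^2].$$

Summing over $i$ proves the expansion. ∎

**Choice of scales.** Fix $h\le\min(\varepsilon/2,1/4)$ as in the lemma. Since (1) fails, $\psi(M)=o(e^{\nu M})$ along some sequence $M\to\infty$. Along it, define $s,t\ge0$ and $m$ as follows.

- If $B=\infty$, let $C\in[-M,0]$ attain $\psi(M)$. Put $s=(C+M-1)_+$, $t=(-C-1)_+$ and $m=\ell(s+1)+\ell(-t-1)$. Then $s+t\ge M-2$ and $m\le\psi(M)+\ell(1)+\ell(-1)$.
- If $B$ is finite, put $s=t=M-1$ and $m=B\psi(M)$.

In both cases $s+t\to\infty$ and $me^{-s-t}\to0$. Let $\Gamma=2/\delta$, and fix $M$ so large that

$$2\Gamma me^{-s-t}<h^3/32,\qquad\Gamma e^{-s-t}\le\delta/2.$$

**The class.** Let $L=\lceil e^t\rceil$ and $n=L+2$. On $\{0,\dots,L\}$ take the weights $\pi(0)=1$ and $\pi(i)=\Gamma e^{-s}/L$ for $i\ge1$. Define

$$X_j=-t\,\mathbf 1_{\{1,\dots,j\}}\quad(0\le j\le L),\qquad X_{L+1}=s\,\mathbf 1_{\{1,\dots,L\}},$$

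and $q_j\propto\pi e^{X_j}$. These distributions hide the points $1,\dots,L$ one at a time, and then overweight all of them together. Each normalising constant is at least $1$, so for every $k\in\mathbb Z_n$,

$$q_k(X_{k+1}\ne0)\le\Gamma e^{-s-t}+\Gamma e^{-s}/L\le2\Gamma e^{-s-t}.$$

Take $p_\star=q_0\otimes\upsilon$ and $\Pi=\{Q_j\}_{j\in\mathbb Z_n}$, where $Q_j=q_j\otimes r_j$. Then $\Delta_{Q_j}=X_j+\Delta_{r_j}$ up to a constant, and $\|\Delta_{Q_0}\|_\infty\le2h\le\varepsilon$.

**The run.** The two coordinates are independent under $Q_k$. The loss is convex in the residuals and invariant under a common shift. Jensen's inequality in the first coordinate therefore gives

$$\mathcal L_B(Q_j\mid Q_k)\ge\Lambda(j\mid k).$$

In the other direction, we claim that

$$\mathcal L_B(Q_{k+1}\mid Q_k)\le\Lambda(k+1\mid k)+m\,q_k(X_{k+1}\ne0).$$

For $B=\infty$, use the constant $C$ that is optimal for $\Lambda(k+1\mid k)$. Then $|\Delta_{r_{k+1}}+C|\le4h\le1$, so the pointwise loss is at most $m$ wherever $X_{k+1}\ne0$.

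For finite $B$, a batch on which $X_{k+1}$ vanishes has the loss of its second coordinates. Other batches occur with probability at most $B\,q_k(X_{k+1}\ne0)$. Their residuals lie in an interval of length $M$, so their loss is at most $\psi(M)$. This proves the claim.

By the lemma and the choice of $M$, the unique minimiser under $Q_k$ is $Q_{k+1}$. The run from $Q_0$ thus cycles through $\Pi$. Comparing the masses of $\{1,\dots,L\}$ gives

$$\mathrm{TV}(Q_L,Q_{L+1})\ge\frac\Gamma{1+\Gamma}-\Gamma e^{-s-t}\ge1-\delta.$$

In particular $\limsup_k\mathrm{TV}(p_k,p_\star)\ge(1-\delta)/2$, so $\ell$ is not robust. ∎

### A.4 Proof of Theorem 4.4

**The profile.** Increasing $\kappa$ and $\lambda$ preserves the bound on $\ell$. We may therefore assume that $\kappa,\lambda>1$ while keeping $1/\kappa+1/\lambda>1$, which is equivalent to $(\kappa-1)(\lambda-1)<1$. Choose $\omega\in(\kappa-1,\frac1{\lambda-1})$. Then choose $n\ge\max(3,2/\delta)$ with $(\lambda-1)\omega+\frac\omega{n-2}<1$. On $\mathbb Z_n$ define

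$$v_0=1,\qquad v_t=-\omega\,\frac{t-1}{n-2}\quad(1\le t\le n-1).$$

There is a $g>0$ such that

$$v_t-1+\max(\kappa v_{t+1},-\lambda v_{t+1})\le-g\qquad(1\le t\le n-1).$$

Indeed, the left side is at most $-1+\frac\omega{n-2}+(\lambda-1)\omega$ for $t\le n-2$. For $t=n-1$ it equals $\kappa-1-\omega$.

**The model.** Let $p_\star$ be uniform on $\mathbb Z_n\times\mathbb Z_n\times\{\pm1\}$. For a large $M$, let $p_\theta\propto e^{x_\theta}$ with

$$x_\theta(i,j,\sigma)=M\sum_{k\in\mathbb Z_n}\theta_kv_{k-i}+\frac{\varepsilon\sigma}2\big(\theta_j-\mathbf 1[j=i+1]\big).$$

Comparing $\sigma=\pm1$ shows that the model is minimal. It is $\varepsilon$-accurate because $|x_0|\le\varepsilon/2$.

Call the points with first coordinate $i$ *block $i$*. Let $U_k$ be the closed $\ell_1$ ball of radius $1/(M\|v\|_\infty)$ about the basis vector $e_k$. Below, implied constants depend on neither $M$ nor $B$.

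Let $\theta\in U_k$. On block $i$ we have $|x_\theta-Mv_{k-i}|\le2$. So block $i$ has probability at most $e^4e^{M(v_{k-i}-1)}$, and each point of block $k$ has probability at least $e^{-4}/(2n^2)$. In particular,

$$\mathrm{TV}(p_\theta,p_\star)\ge1-ne^{4-M}-1/n,$$

which proves property 2 for large $M$.

**One round.** The function $x_{e_{k+1}}$ vanishes on block $k$. On block $k-t$ it is within $1$ of $Mv_{t+1}$. By (4) and the choice of $g$,

$$\mathcal L_B(p_{e_{k+1}}\mid p_\theta)\le\mathbb E_{p_\theta}\ell(x_{e_{k+1}})=O(e^{-gM}).$$

Suppose $\theta'$ has loss at most twice that of $e_{k+1}$. Applying the lower bound in (4) to the pair of points $(k,j,\pm1)$ gives

$$\psi\big(\varepsilon(\theta'_j-\mathbf 1[j=k+1])\big)=O(e^{-gM})\qquad\text{for every }j.$$

By (3), $\|\theta'-e_{k+1}\|_1=O(e^{-gM/2}/\varepsilon)$ for large $M$. Hence $\theta'\in U_{k+1}$ once $M$ is large enough. This sublevel set is therefore compact, so the minimum is attained, and property 1 follows. ∎

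### A.5 Proof of Theorem 5.2

Put $a=1/\kappa$, $b=1/\lambda$, $u=p/p_\star$ and $m=\mu/p_\star$. By (2),

$$e^{\mathcal J(p\mid\mu)}=\|m^au\|_\kappa\,\|m^b/u\|_\lambda.$$

The exponents satisfy $1/s=a+a/t$ and $1/t=b+b/t$. Hölder's inequality gives

$$\|u\|_s\le\|m^au\|_\kappa\,\|1/m\|_t^{\,a},\qquad\|1/u\|_t\le\|m^b/u\|_\lambda\,\|1/m\|_t^{\,b}.$$

Multiplying these,

$$\mathcal R_{s,t}(p)\le\mathcal J(p\mid\mu)+\rho\log\|1/m\|_t.\tag{9}$$

Now $\log\|1/u\|_t=D_\lambda(p_\star\|p)$, the same holds for $m$ and $\mu$, and $\|u\|_s\ge\|u\|_1=1$. This proves part 1.

For part 2, let $u^\circ=p^\circ/p_\star$. Since $1/s+1/q=1$, Hölder's inequality also gives

$$\|m^au^\circ\|_\kappa\le\|m\|_s^{\,a}\|u^\circ\|_{\kappa q},\qquad\|m^b/u^\circ\|_\lambda\le\|m\|_s^{\,b}\|1/u^\circ\|_{\lambda q}.$$

Thus

$$\mathcal J(p^\circ\mid\mu)\le\rho\log\|m\|_s+\mathcal R_{\kappa q,\lambda q}(p^\circ).\tag{10}$$

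Combining (9) and (10),

$$\mathcal R_{s,t}(p_k)\le\rho\,\mathcal R_{s,t}(\mu_k)+\mathcal R_{\kappa q,\lambda q}(p^\circ)+\xi.$$

The map $m\mapsto\|m\|_s$ is convex. The map $m\mapsto1/\|1/m\|_t$ is a power mean of negative order, so it is concave. Hence the inequality $\|m\|_s\le e^r/\|1/m\|_t$ is preserved under mixtures, for each $r$. It follows that $\mathcal R_{s,t}(\mu_k)$ is at most the largest value of $\mathcal R_{s,t}$ on a component of $\mu_k$. Induction on $k$ completes the proof. ∎

### A.6 Proof of Theorem 5.3

If $\rho>1$, Theorem 4.4 gives a run that does not converge. Suppose $\rho\le1$, so that $a=1/\kappa$ and $b=1/\lambda$ lie in $(0,1)$.

**Splitting the objective.** Let $x_\theta=\log(p_{\rm ref}/p_\star)+\langle\theta,\chi\rangle$, and define

$$\Phi(\theta)=\log\|e^{x_\theta}\|_{1+\kappa},\qquad\Psi(\theta)=\log\|e^{-x_\theta}\|_{\lambda-1}.$$

These functions are smooth and, by minimality, strictly convex. Their sum is $\mathcal D$. Substituting $p_{\theta'}\propto p_\star e^{x_{\theta'}}$ into (2) shows that $\mathcal J(p_\theta\mid p_{\theta'})=F(\theta,\theta')-\rho\log\|e^{x_{\theta'}}\|_1$, where

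$$F(\theta,\theta')=(1+a)\,\Phi\Big(\frac{\theta+a\theta'}{1+a}\Big)+(1-b)\,\Psi\Big(\frac{\theta-b\theta'}{1-b}\Big).\tag{11}$$

In particular $\nabla_\theta F=\nabla\mathcal D(\theta)$ at $\theta'=\theta$.

Both $\mathcal D$ and $F(\cdot,\theta')$ are at least $\max x_\theta-\min x_\theta$ minus a constant. So they are coercive and have unique minimisers. Let $T(\theta')$ be the minimiser of $F(\cdot,\theta')$. In a run with staleness $\tau$, the iterate $\theta_k=T(\theta_{j(k)})$ is obtained from $\theta_0$ by at least $k/\tau$ applications of $T$. It therefore suffices to treat $\theta_{k+1}=T(\theta_k)$.

**A Lyapunov function.** Set $\theta_{-1}=\theta_0$, so that $\hat\theta_k=(\theta_k+a\theta_{k-1})/(1+a)$ is defined for all $k\geq0$. Let

$$E_k=(1+a)\Phi(\hat\theta_k)+\Psi(\theta_k)+a\Psi(\theta_{k-1}).$$

By convexity of $\Psi$, we have $E_k\ge(1+a)\mathcal D(\hat\theta_k)$, with equality at $k=0$. Put $E_\star=(1+a)\mathcal D(\theta_\star)$.

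We compare $\theta_{k+1}$ with the point

$$\tilde\theta=b\,\theta_k+a\rho\,\theta_{k-1}+(1+a)(1-\rho)\,\theta_\star.$$

It is chosen so that both arguments in (11) are convex combinations:

$$\frac{\tilde\theta+a\theta_k}{1+a}=\rho\,\hat\theta_k+(1-\rho)\theta_\star,\qquad\frac{\tilde\theta-b\theta_k}{1-b}=\frac{a\rho\,\theta_{k-1}+(1+a)(1-\rho)\theta_\star}{1-b}.$$

Here we used $a\rho+(1+a)(1-\rho)=1-b$. Optimality of $\theta_{k+1}$ and convexity give

$$F(\theta_{k+1},\theta_k)\le F(\tilde\theta,\theta_k)\le\rho(1+a)\Phi(\hat\theta_k)+a\rho\,\Psi(\theta_{k-1})+(1-\rho)E_\star.$$

Again by convexity,

$$g_k:=(1-b)\Psi\Big(\frac{\theta_{k+1}-b\theta_k}{1-b}\Big)+b\Psi(\theta_k)-\Psi(\theta_{k+1})\ge0.$$

Adding $\rho\Psi(\theta_k)$ to both ends of the bound on $F(\theta_{k+1},\theta_k)$ yields

$$E_{k+1}-E_\star+g_k\le\rho\,(E_k-E_\star).\tag{12}$$

For $\rho<1$ this is the stated rate.

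**Convergence of the iterates.** For any $\rho\le1$, inequality (12) shows that $\mathcal D(\hat\theta_k)$ is bounded and that $\sum_kg_k<\infty$. By coercivity $\hat\theta_k$ is bounded. So is $\theta_k=(1+a)\hat\theta_k-a\theta_{k-1}$, because $a<1$.

Since $g_k\to0$, strict convexity of $\Psi$ and compactness give $\theta_{k+1}-\theta_k\to0$. Passing to the limit in $\nabla_\theta F(\theta_{k+1},\theta_k)=0$ shows that $\nabla\mathcal D$ vanishes at every limit point. Hence $\theta_k\to\theta_\star$. ∎

### A.7 Proof of Theorem 5.4

We keep the notation of A.6, now with $a,b\le\frac14$, and write $|\cdot|$ for the Euclidean norm.

**Setup.** Put $u_t=\theta_t-\theta_\star$ and $\delta_0=\mathcal D(\theta_0)-\mathcal D(\theta_\star)$. Define

$$\bar\Phi(u)=\Phi(\theta_\star+u)-\Phi(\theta_\star)-\langle\nabla\Phi(\theta_\star),u\rangle,$$

and define $\bar\Psi$ in the same way. These functions are convex, nonnegative and zero at $0$. Their sum is $\mathcal D(\theta_\star+u)-\mathcal D(\theta_\star)$.

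Let $S$ be the delay operator on sequences indexed by $\mathbb Z$, so that $(Su)_t=u_{t-\tau}$. Set

$$w=\frac{(1+aS)u}{1+a},\qquad v=\frac{(1-bS)u}{1-b},\qquad R_t=\bar\Phi(w_t)+\bar\Psi(v_t).$$

By (11), we have $u_{t+1}=u_t-\gamma G_t$ for all $t\in\mathbb Z$, where $G_t=\nabla\bar\Phi(w_t)+\nabla\bar\Psi(v_t)$ for $t\ge0$ and $G_t=0$ for $t<0$.

The Hessians of $\Phi$ and $\Psi$ are covariance matrices of $\chi$, multiplied by $1+\kappa$ and $\lambda-1$ respectively. A nonnegative function $\varphi$ with $L$-Lipschitz gradient satisfies $|\nabla\varphi|^2\le2L\varphi$. With Cauchy–Schwarz, this gives

$$|G_t|^2\le2(\kappa+\lambda)R_t.\tag{13}$$

**Step 1: a convexity inequality.** Let $\varphi\ge0$ be smooth and convex with $\varphi(0)=0$. Let $z_t=u_0$ for $t<0$, and let $z_t\to0$ geometrically as $t\to\infty$. Suppose $A=\sum_{j\in\mathbb Z}A_jS^j$ has $A_j\le0$ for $j\ne0$, has $\sum_jA_j=\sigma\ge0$, and has $\sum_{j>0}j|A_j|\le2$. Then

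$$\sum_{t\ge0}\langle\nabla\varphi(z_t),(Az)_t\rangle\ge\sigma\sum_{t\ge0}\varphi(z_t)-2\tau\varphi(u_0).\tag{14}$$

To see this, write $(Az)_t=\sigma z_t+\sum_{j\ne0}|A_j|(z_t-z_{t-j\tau})$. By convexity, the term at time $t$ is at least

$$\sigma\varphi(z_t)+\sum_{j\ne0}|A_j|\big(\varphi(z_t)-\varphi(z_{t-j\tau})\big).$$

Summed over $t\ge0$, the difference in brackets is nonnegative for $j<0$ and equals $-j\tau\varphi(u_0)$ for $j>0$.

**Step 2: the multiplier.** Let

$$H=(1+aS)(1-\tfrac34S)=1-cS-dS^2,\qquad c=\tfrac34-a,\quad d=\tfrac34a.$$

Its adjoint is $H^*=1-cS^{-1}-dS^{-2}$, and $c+d\le\frac34$. Define

$$A=(1+a)H^*(1-\tfrac34S),\qquad A'=(1-b)H^*H(1-bS)^{-1}.$$

For any bounded sequence $u$, with $w$ and $v$ formed as above, we have $H^*Hu=Aw=A'v$. Both $A$ and $A'$ have coefficient sum $\sigma=(1+a)^2/16\ge\frac1{16}$. We now check the other hypotheses of Step 1.

The coefficients of $A/(1+a)$ at $j=1,-1,-2$ are $-\frac34$, $-c+\frac34d$ and $-d$. All are negative, and there are no others with $j\neq0$. Also $\sum_{j>0}j|A_j|\le1$.

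For $A'$, write $H(1-bS)^{-1}=1-\sum_{j\ge1}h_jS^j$. Then

$$h_1=c-b\in[\tfrac14,\tfrac34],\qquad h_2=bh_1+d,\qquad h_{j+1}=bh_j\quad(j\ge2).$$

Since $d\le\frac3{16}\le\frac34h_1$, the $h_j$ are positive and nonincreasing. The coefficients of $A'/(1-b)$ at $j=-2$ and $j=-1$ are $-d$ and $-c+dh_1$, both negative. At $j\ge1$ the coefficient is $-h_j+ch_{j+1}+dh_{j+2}$, which lies in $[-h_j,0]$. As $h_2\le\frac38$,

$$\sum_{j>0}j|A'_j|\le\frac34+\frac38\cdot\frac{2-b}{(1-b)^2}\le\frac34+\frac76<2.$$

**Step 3: an energy estimate.** Let $y=Hu$. Then $y_{t+1}=y_t-\gamma(HG)_t$ and $|y_0|^2=\sigma|u_0|^2$. Fix a horizon $T\ge1$. Expand $|y_{t+1}|^2$ and sum over $0\le t<T$. Using $1+c+d\le2$ and (13), we get

$$I:=\sum_{t=0}^{T-1}\langle y_t,(HG)_t\rangle\le\frac{\sigma|u_0|^2}{2\gamma}+4\gamma(\kappa+\lambda)\sum_{t=0}^{T-1}R_t\le\frac{\sigma|u_0|^2}{2\gamma}+\frac\sigma2\sum_{t=0}^{T-1}R_t.$$

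To bound $I$ from below, let $\tilde u_t=u_t$ for $t<T$, and let $\tilde u_t=c\,\tilde u_{t-\tau}+d\,\tilde u_{t-2\tau}$ for $t\ge T$. This sequence is bounded, decays geometrically, and satisfies $(H\tilde u)_t=y_t\mathbf 1[t<T]$. Form $\tilde w$ and $\tilde v$ from $\tilde u$. They agree with $w$ and $v$ before time $T$, and $(H^*H\tilde u)_t=0$ for $t\ge T$. Therefore

$$I=\sum_{t=0}^{T-1}\langle G_t,(H^*H\tilde u)_t\rangle=\sum_{t\ge0}\langle\nabla\bar\Phi(\tilde w_t),(A\tilde w)_t\rangle+\sum_{t\ge0}\langle\nabla\bar\Psi(\tilde v_t),(A'\tilde v)_t\rangle.$$

By (14), $I\ge\sigma\sum_{t=0}^{T-1}R_t-2\tau\delta_0$. Combining the two bounds on $I$, and using $\sigma\ge\frac1{16}$,

$$\sum_{t=0}^{T-1}R_t\le|u_0|^2/\gamma+64\,\tau\delta_0.\tag{15}$$

**Step 4: returning to $\mathcal D$.** All sums below run over $0\le t<T$. We have $u_t=(1-b)v_t+bu_{t-\tau}$ and $w_t=(u_t+au_{t-\tau})/(1+a)$. Convexity and nonnegativity of $\bar\Psi$ give

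$$\sum\bar\Psi(u_t)\le\sum\bar\Psi(v_t)+\frac{b\tau\delta_0}{1-b},\qquad\sum\bar\Psi(w_t)\le\sum\bar\Psi(u_t)+\frac{a\tau\delta_0}{1+a}.$$

The two extra terms total at most $\tau\delta_0$. Since $\mathcal D(\hat\theta_t)-\mathcal D(\theta_\star)=\bar\Phi(w_t)+\bar\Psi(w_t)$, letting $T\to\infty$ in (15) proves the stated bound.

Finally, the bound forces $\mathcal D(\hat\theta_t)\to\mathcal D(\theta_\star)$, and so $w_t\to0$. Then $u_t=(1+a)w_t-au_{t-\tau}\to0$, because $a<1$. ∎
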